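\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{What Weighted Shapley Values Can See: The Exact Information Content of
Finitely Many Allocations}
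\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Semivalues miss almost every dimension of a large cooperative game, while the infinite
family of weighted Shapley values misses none (Fried, 2026). We determine what finitely
many weighted Shapley values reveal, when the weights are known and generic and the
payoffs are exact. Let the Harsanyi dividends be confined to any prescribed family of
coalitions. We prove that $K$ values identify the game if and only if every nonempty
subfamily whose incidence vectors have rank $r$ has at most $K(r-1)+1$ members. The same
count gives the dimension of the blind space and decides which fixed linear functionals
are identified. When the family is closed under nonempty subsets, no $K$ linear values
satisfying efficiency and the null-player axiom reveal more dimensions. Unrestricted
games on $n\ge2$ players require exactly $\lceil(2^n-2)/(n-1)\rceil$ values. With fewer,
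each fixed linear functional other than a multiple of the total worth is almost surely
undetermined. We also obtain exact manipulation thresholds, and the exact information
when players of the same type must have equal weights. The proof computes the dimension
of every Hadamard power of every complex linear space. This establishes, for equal
factors, a formula conjectured by Bernstein that is known to fail for distinct factors.
\end{abstract}

\section{Introduction}

Suppose that one partnership divides its surplus on $K$ occasions. The technology never
changes, but bargaining strength does, and each division is the weighted Shapley value
for the weights of the day. An analyst knows the weights and sees the payments. When can
she recover the worth of every coalition?

There is an obvious obstacle. The first division gives her $n$ numbers and each later
one at most $n-1$ more, because the total is always the same. The same limit applies
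inside every group of players: the synergies internal to a group of $c$ reach her through
at most $K(c-1)+1$ numbers. Counts of this kind are necessary in many identification
problems, and they are often insufficient, as the rigidity of frameworks in
three-dimensional space shows. We prove that for weighted Shapley values the count,
applied to every family of synergies, is the only obstacle.

The question comes from the program of Fried \cite{Fried}, who compares families of
values by the dimension of their joint information. Semivalues see $n^2-n+1$ of the
$2^n-1$ dimensions of a game, and the weighted Shapley values together see all of them.
That comparison uses every member of each family. Data consist of finitely many
allocations, and usually come with a model of which interactions can occur. We compute
the information for every number of allocations and every such model.

\textbf{Related work, and what is taken from it.} Weighted values are due to Shapley
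\cite{Shapley} and were axiomatized by Kalai and Samet \cite{KS}. Dragan \cite{Dragan}
described the kernel of a single one, and Amer, Derks and Gim\'enez \cite{ADG} the common
kernel of the semivalues. Fried's proof of full information
\cite[Theorem~7.1 and Remark~7.2]{Fried} uses about $2^{n-1}$ weight vectors for each
player. A better bound is easy. Marginal vectors are limits of weighted Shapley values,
and $\binom n{\lfloor n/2\rfloor}$ maximal chains cover all coalitions, so that many
values suffice. This is still too large by a factor of order $\sqrt n$. Identification of
games with bounded interactions from coalition worths is studied in \cite{YKP}.

Our problem turns out to be one about coordinatewise, or Hadamard, products of linear
spaces. Bocci, Carlini and Kileel \cite{BCK} treated powers of lines and products of
generic linear spaces. Bernstein \cite{Bernstein} found the algebraic matroid of the
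product of any two linear spaces, a result that contains Laman's theorem on plane
rigidity \cite{Laman}, and conjectured the analogous formula for more factors. Antolini,
Dewar and Tanigawa \cite{ADT} disproved the conjecture and verified it for generic
spaces. The two-factor count also gives the dimension of the amoeba of a linear space
\cite{DEPRY}. Games lead to many equal factors that are far from generic. The case $K=2$
of our counting theorem follows from \cite{Bernstein}; to our knowledge the cases $K\ge3$
are new.

Two ideas in the proof are borrowed. The first is that a sum of subvarieties of a
commutative algebraic group loses dimension only by acquiring a stabilizer. This is
classical for abelian varieties (see \cite{Debarre}) and has an analogue for amoebas
\cite{DRY}. The second is the degeneration of a linear space to a direct sum of its
minors \cite{AK}. We prove the forms we need. The new step is Lemma~\ref{lem:factor},
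which connects them.

\textbf{Results.} Throughout, payoffs are exact and the weights are known. They are
generic, subject in the last item to the stated equalities.
\begin{enumerate}
\item \emph{The count} (Theorem~\ref{thm:count}). On games with dividends confined to a
family $\cE$, the joint information of $K$ weighted Shapley values has dimension
\[
\min_{\mathcal P}\ \sum_{P\in\mathcal P}\bigl(K(r(P)-1)+1\bigr),
\]
where $\mathcal P$ ranges over partitions of $\cE$ and $r$ is the rank of incidence
vectors. For an arbitrary configuration of nonzero complex vectors, the same formula
gives the dimension of the $K$th Hadamard power of the associated linear space.
\item \emph{What survives} (Theorem~\ref{thm:functionals}). The count splits $\cE$ into
clusters. A fixed linear functional is identified if it is a combination of cluster
totals, and is almost surely unidentified otherwise.
\item \emph{Optimality} (Theorem~\ref{thm:optimal}). If $\cE$ is closed under nonempty
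subsets, weighted Shapley values leave a blind space of the least dimension possible for
$K$ linear, efficient values with the null-player property. Continuous nonlinear values
with these two properties cannot achieve identification with a smaller $K$
(Corollary~\ref{cor:threshold}).
\item \emph{Thresholds} (Corollary~\ref{cor:additive} and Theorem~\ref{thm:manip}). We
find the exact number of values needed for all games, for games of bounded interaction
order, and for games with few dividends in unknown positions. We also find the smallest
coalition that can restructure unseen.
\item \emph{Partial symmetry} (Theorem~\ref{thm:types}). We compute the information when
weights are constant on types of players and $\cE$ respects the types. For the weighted
Shapley family this answers a question in \cite[\S11]{Fried}.
\end{enumerate}

\subsection{Conventions and background facts}
Games are functions $v\colon2^{[n]}\to\R$ with $v(\varnothing)=0$. We assume $n\ge2$ and
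$K\ge1$. No statement depends on a machine computation. Varieties are complex, and
closures are Zariski closures. We use the following textbook facts.
\begin{itemize}
\item For a dominant morphism $Y\to X$ of irreducible varieties, the image contains a
dense open set, and every component of a nonempty fiber has dimension at least
$\dim Y-\dim X$. The differential has generic rank $\dim X$.
\item An irreducible variety is not a countable union of proper closed subsets.
\item A connected closed subgroup of a torus $(\CC^*)^q$ is a torus and a direct factor.
Homomorphisms of tori are given by monomials and have closed image.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

The \emph{dividends} $d_T$ of $v$ are defined by
$v(S)=\sum_{\varnothing\ne T\subseteq S}d_T$. An \emph{interaction structure} is a
nonempty family $\cE$ of nonempty coalitions, and $V(\cE)$ is the space of games whose
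dividends vanish outside $\cE$. Write $x(T)=\sum_{i\in T}x_i$. The weighted Shapley value
with weights $\lambda\in\R^n_{>0}$ is
\begin{equation}\label{eq:value}
\varphi^\lambda_i(v)=\sum_{T\ni i}\frac{\lambda_i}{\lambda(T)}\,d_T .
\end{equation}
A \emph{design} is a tuple $\Lambda=(\lambda^1,\dots,\lambda^K)$ of weight vectors. Its
\emph{joint information} on $V(\cE)$ is the span of the functionals
$\varphi_i^{\lambda^k}$, and its \emph{blind space} is their common kernel. A linear
functional is determined by the payments exactly when it lies in the joint information.

We work in a more general setting. A \emph{configuration} is a nonempty finite family
$(a_e)_{e\in E}$ of nonzero vectors in $\CC^n$. Let $r(F)$ be the rank of
$(a_e)_{e\in F}$, and put $\ip{a}{\lambda}=\sum_ia_i\lambda_i$. Call $\lambda\in\CC^n$
\emph{admissible} if every $\ip{a_e}{\lambda}$ is nonzero. For a tuple $\Lambda$ of $K$
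admissible vectors, let $M(\Lambda)$ be the matrix with rows $(i,k)$, columns $e$, and
entries
\[
M(\Lambda)_{(i,k),e}=\frac{a_{e,i}}{\ip{a_e}{\lambda^k}} .
\]
Let $W_F(\Lambda)$ be the row space of the submatrix with columns in $F$. Games are the
case $E=\cE$, $a_T=\one_T$. There row $(i,k)$ is the functional
$\varphi_i^{\lambda^k}/\lambda_i^k$ in dividend coordinates, so $W_\cE(\Lambda)$ is the
joint information. For real matrices, ranks and row space membership are the same over
$\R$ and $\CC$.

\begin{definition}
A tuple $\Lambda$ is \emph{generic} if every minor of $M$ that is nonzero as a rational
function is nonzero at $\Lambda$.
\end{definition}

Generic designs form an open subset of $\R_{>0}^{nK}$ whose complement has measure zero.
A design that is generic for the family of all coalitions is generic for every $\cE$.

\begin{definition}
For nonempty $F\subseteq E$ put
\[
f_K(F)=K\bigl(r(F)-1\bigr)+1,
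\qquad
h_K(F)=\min_{\mathcal P}\sum_{P\in\mathcal P}f_K(P),
\]
where $\mathcal P$ ranges over partitions of $F$ into nonempty parts. A set
$I\subseteq E$ is \emph{sparse} if $|F|\le f_K(F)$ for every nonempty $F\subseteq I$.
\end{definition}

\begin{lemma}\label{lem:upper}
For every admissible $\Lambda$ and nonempty $F\subseteq E$, we have
$\dim W_F(\Lambda)\le h_K(F)\le f_K(F)$.
\end{lemma}

\begin{proof}
Fix a nonempty $P\subseteq F$. For each $k$, the rows $(i,k)$ restricted to $P$ span a
space of dimension $r(P)$. That space contains the all-ones vector, which is the
combination with coefficients $\lambda_i^k$. So the sum of these $K$ spaces has dimension
at most $f_K(P)$. Column rank is subadditive over the parts of a partition.
\end{proof}

\section{The Hadamard characterization (values as tangent vectors)}\label{sec:hadamard}

This section turns the rank of $M$ into the dimension of a variety. The starting point is
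that the share $\lambda_i/\lambda(T)$ in \eqref{eq:value} is the derivative of
$\log\lambda(T)$ with respect to $\log\lambda_i$. Adding the information of several
values therefore corresponds to multiplying linear forms.

For irreducible closed subvarieties $Y,Z$ of a torus $(\CC^*)^q$, the \emph{Hadamard
product} $Y\star Z$ is the closure of $\{yz:y\in Y,\ z\in Z\}$, with multiplication taken
coordinatewise. It is irreducible, and $\star$ is commutative and associative. We call
$Y$ a \emph{factor} of $Y\star Z$, and write $Y^{\star K}$ for the $K$th power. The
\emph{stabilizer} $\Stab Y=\{g:gY=Y\}$ is a closed subgroup, and
\begin{equation}\label{eq:stab}
\Stab Y\subseteq\Stab(Y\star Z).
\end{equation}

For $u\in\CC^q$ let $D_u=\sum_ju_jz_j\,\partial/\partial z_j$. If $X$ is closed in the
torus and $I(X)$ is its ideal of Laurent polynomials, the \emph{logarithmic tangent
space} at $z\in X$ is
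\[
\Theta_zX=\{u\in\CC^q:(D_ug)(z)=0\text{ for all }g\in I(X)\}.
\]
By the chain rule, a holomorphic curve $\gamma$ in $X$ satisfies
$\gamma'(s)/\gamma(s)\in\Theta_{\gamma(s)}X$.

A configuration defines the linear space
$L=\{(\ip{a_e}{\lambda})_{e\in E}:\lambda\in\CC^n\}$. Every linear subspace of $\CC^E$
that lies in no coordinate hyperplane arises in this way. For any linear subspace of a
coordinate space, a superscript $\circ$ denotes its set of points with no zero
coordinate. Put
\[
X_E=(L^\circ)^{\star K}\subseteq(\CC^*)^E,
\qquad
\Phi(\Lambda)=\Bigl(\prod_{k=1}^K\ip{a_e}{\lambda^k}\Bigr)_{e\in E}.
\]
Thus $X_E$ is the closure of the image of the admissible tuples under $\Phi$.

\begin{lemma}[a form of Terracini's lemma; cf.\ \cite{BCK}]\label{lem:terracini}
For admissible $\Lambda$ we have $W_E(\Lambda)\subseteq\Theta_{\Phi(\Lambda)}X_E$. For
generic $\Lambda$ we have $\dim W_E(\Lambda)=\dim X_E$.
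\end{lemma}

\begin{proof}
We have $\Phi_e^{-1}\,\partial\Phi_e/\partial\lambda_i^k=M(\Lambda)_{(i,k),e}$. So each
row of $M$ is the logarithmic derivative of a curve in $X_E$, and $M$ has the same rank
as the differential of $\Phi$.
\end{proof}

\section{Where dimension is lost}\label{sec:loss}

We must show that if $X_E$ is smaller than its torus, then some subset of $E$ violates
the count. The argument has three steps. A product with finite stabilizer loses no
dimension (Lemma~\ref{lem:additive}). A monomial image of a linear space with finite
stabilizer has a factor, coming from a subset $F$, of dimension exactly $r(F)-1$
(Lemma~\ref{lem:factor}). After we divide $X_E$ by its stabilizer, the $K$th power of
this factor must fit strictly inside a torus of dimension less than $|F|$
(Proposition~\ref{prop:witness}).

\begin{lemma}\label{lem:flow}
Let $X$ be closed in $(\CC^*)^q$. If $u\in\Theta_zX$ for all $z$ in a dense subset of
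$X$, then $\exp(tu)\in\Stab X$ for all $t\in\CC$.
\end{lemma}

\begin{proof}
The hypothesis says that $D_u$ maps $I(X)$ into itself. Since $D_u$ is diagonal in the
basis of Laurent monomials, $I(X)$ is spanned by eigenvectors of $D_u$. If
$D_ug=\alpha g$, then $g(\exp(tu)z)=e^{\alpha t}g(z)$. Hence multiplication by
$\exp(tu)$ preserves the zero set of $I(X)$.
\end{proof}

\begin{lemma}[additivity; cf.\ \cite{Debarre}]\label{lem:additive}
Let $Y_1,\dots,Y_K$ be irreducible closed subvarieties of $(\CC^*)^q$, and let
$X=Y_1\star\dots\star Y_K$. If $\Stab X$ is finite, then $\dim X=\sum_k\dim Y_k$.
\end{lemma}

\begin{proof}
Multiplication $Y_1\times\dots\times Y_K\to X$ is dominant, which gives one inequality.
Suppose it is strict, and let $z$ be in the image. The fiber over $z$ contains an
irreducible curve. On its normalization $\Gamma$ we obtain morphisms
$y_k\colon\Gamma\to Y_k$ with $y_1\cdots y_K=z$. They are not all constant; say $y_1$ is
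not.

Fix $s_0\in\Gamma$. The curve
\[
s\longmapsto y_1(s)\,y_2(s_0)\cdots y_K(s_0)
\]
lies in $X$ and passes through $z$ at $s_0$. Its logarithmic derivative there is that of
$y_1$. As $s_0$ was arbitrary, the vector-valued form $dy_1/y_1$ takes all its values in
the single space $\Theta_zX$. The same is then true of its residues on the smooth
projective completion of $\Gamma$. Some coordinate of $y_1$ is nonconstant and so has a
zero on the completion. The residue at that point is the vector of orders of the
coordinates of $y_1$. Thus $\Theta_zX$ contains a nonzero integer vector.

A dense open subset of $X$ is therefore covered by the countably many closed sets
$\{z\in X:\nu\in\Theta_zX\}$, $\nu\in\Z^q\setminus\{0\}$. One of them must equal $X$. By
Lemma~\ref{lem:flow} the stabilizer is infinite, a contradiction.
\end{proof}

For $t\in\CC^*$ and an integer vector $w$, let $t^w$ be the vector with coordinates
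$t^{w_j}$. Given vectors $w_e\in\Z^q$ for $e\in E$, and a nonempty $F\subseteq E$, define
\[
\pi_F\colon(\CC^*)^F\to(\CC^*)^q,\quad \pi_F(x)=\prod_{e\in F}x_e^{w_e},
\qquad
Y_F=\overline{\pi_F(L_F^\circ)},
\]
where $L_F$ is the projection of $L$ to $\CC^F$. Note that $\dim L_F=r(F)$.

\begin{lemma}[a factor of full dimension]\label{lem:factor}
Suppose that the $w_e$ are not all zero and that $\Stab Y_E$ is finite. Then there is a
nonempty $F\subseteq\{e:w_e\ne0\}$ such that
\[
Y_F\text{ is a factor of }Y_E,\qquad \sum_{e\in F}w_e=0,\qquad \dim Y_F=r(F)-1 .
\]
\end{lemma}

\begin{proof}
The set $E'=\{e:w_e\ne0\}$ satisfies $Y_{E'}=Y_E$. So we may choose a minimal nonempty
$F\subseteq E'$ for which $Y_F$ is a factor of $Y_E$. By \eqref{eq:stab}, $\Stab Y_F$ is
finite. Multiplying $x\in L_F^\circ$ by a scalar $t$ multiplies $\pi_F(x)$ by
$t^{\sum_Fw_e}$. Hence $\sum_Fw_e=0$.

Fix $e_0\in F$ and put $A=\{x\in L_F^\circ:x_{e_0}=1\}$. This variety is irreducible of
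dimension $r(F)-1$, and $\pi_F(A)=\pi_F(L_F^\circ)$. Thus $\dim Y_F\le r(F)-1$. We assume
that the inequality is strict and contradict the minimality of $F$.

\emph{Step 1: limits of $L_F$.} Let $\nu\in\Z^F$ take the values
$\beta_1>\dots>\beta_m$ on its level sets $F_1,\dots,F_m$. Put
\[
L_j=\{x|_{F_j}:x\in L_F,\ x\text{ vanishes on }F_1\cup\dots\cup F_{j-1}\},
\qquad
L^\nu=L_1\oplus\dots\oplus L_m .
\]
Then $\sum_j\dim L_j=\dim L_F$ and $L_1=L_{F_1}$. If $x\in L_F$ vanishes on
$F_1\cup\dots\cup F_{j-1}$, then $t^{\beta_j}t^{-\nu}x$ tends, as $t\to0$, to $x|_{F_j}$
extended by zeros. Applying this to lifts of bases of the $L_j$ shows that
\begin{equation}\label{eq:limit}
t^{-\nu}L_F\longrightarrow L^\nu\qquad(t\to0)
\end{equation}
in the Grassmannian. The space $L^\nu$ depends only on the ordered partition
$(F_1,\dots,F_m)$, so there are finitely many such spaces.

Call $\nu$ \emph{neutral} if it is nonconstant and $\sum_e\nu_ew_e=0$. For neutral $\nu$
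we have $\pi_F(t^{-\nu}x)=\pi_F(x)$. By \eqref{eq:limit}, each point of $(L^\nu)^\circ$
is a limit of points $t^{-\nu}x$ with $x\in L_F^\circ$. Therefore
\begin{equation}\label{eq:inside}
\pi_F\bigl((L^\nu)^\circ\bigr)\subseteq Y_F\qquad\text{for neutral }\nu .
\end{equation}

\emph{Step 2: every fiber reaches a neutral limit.} Let $y\in\pi_F(A)$. By our
assumption, the fiber of $A\to Y_F$ over $y$ contains an irreducible curve. Some
coordinate is nonconstant on this curve, and so vanishes at a point of the smooth
projective completion of its normalization. In a local parameter $s$ at that point,
\[
x_e(s)=\xi_e\,s^{\nu_e}\bigl(1+O(s)\bigr),\qquad \xi_e\ne0\quad(e\in F).
\]
Here $\nu\ne0$ and $\nu_{e_0}=0$, so $\nu$ is nonconstant. Comparing leading terms in
$\pi_F(x(s))=y$ gives $\sum_e\nu_ew_e=0$ and $\pi_F(\xi)=y$. Moreover
$\xi=\lim_{s\to0}s^{-\nu}x(s)$ lies in $L^\nu$, by \eqref{eq:limit}. So
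$y\in\pi_F((L^\nu)^\circ)$ for a neutral $\nu$.

\emph{Step 3: a smaller factor.} The finitely many sets in \eqref{eq:inside} cover the
dense subset $\pi_F(A)$ of the irreducible variety $Y_F$. One of them is therefore dense.
For the corresponding $\nu$, every $L_j^\circ$ is nonempty and
\[
Y_F=Y_{F_1}\star\overline{\pi_{F_2}(L_2^\circ)}\star\dots\star
\overline{\pi_{F_m}(L_m^\circ)} .
\]
So $Y_{F_1}$ is a factor of $Y_F$, and hence of $Y_E$. Since $\nu$ is nonconstant, $F_1$
is a nonempty proper subset of $F$. This is the required contradiction.
\end{proof}

\begin{proposition}\label{prop:witness}
If $X_E\ne(\CC^*)^E$, then there is a nonempty $F\subseteq E$ with
\[
f_K(F)\le|F|-1\qquad\text{and}\qquad f_K(F)\le|E|-\dim\Stab X_E .
\]
\end{proposition}

\begin{proof}
Let $G$ be the identity component of $\Stab X_E$, and put $q=|E|-\dim G$. As $X_E$ is a
nonempty proper subset of the torus, $q\ge1$. The quotient by $G$ is a surjective
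monomial map $\pi_E\colon(\CC^*)^E\to(\CC^*)^q$, whose exponent vectors $w_e$ are not all
zero. Since $X_E$ is $G$-invariant, its image is closed and has the finite stabilizer
$(\Stab X_E)/G$. That image is $Y_E^{\star K}$. By \eqref{eq:stab}, $\Stab Y_E$ is finite
as well.

Take $F$ from Lemma~\ref{lem:factor} and write $Y_E=Y_F\star Z$. Then
\begin{equation}\label{eq:power}
Y_E^{\star K}=Y_F^{\star K}\star Z^{\star K},
\end{equation}
so $Y_F^{\star K}$ has finite stabilizer. Lemma~\ref{lem:additive} gives
$\dim Y_F^{\star K}=K(r(F)-1)$.

The variety $Y_F^{\star K}$ lies in the subtorus $H=\pi_F((\CC^*)^F)$. The dimension of
$H$ is the rank of $(w_e)_{e\in F}$, which is positive. So $H$ has infinite stabilizer,
and $Y_F^{\star K}$ is a proper closed subset of it. Hence $f_K(F)\le\dim H$. Finally,
$\dim H\le q$, and $\dim H\le|F|-1$ because $\sum_Fw_e=0$.
\end{proof}

\section{The counting theorem: the information in every number of values}
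\label{sec:count}

Proposition~\ref{prop:witness} tells us which sets of columns are independent. The rank
then follows by a standard uncrossing argument \cite{Edmonds}, which we include.

\begin{theorem}\label{thm:count}
Let $(a_e)_{e\in E}$ be a configuration and let $\Lambda$ be generic. A set of columns of
$M(\Lambda)$ is linearly independent if and only if it is sparse, and
\[
\dim W_E(\Lambda)=\dim\,(L^\circ)^{\star K}=h_K(E).
\]
In particular, $K$ weighted Shapley values with generic weights have joint information of
dimension $h_K(\cE)$ on $V(\cE)$. They identify every game in $V(\cE)$ if and only if
\[
|F|\le K\bigl(r(F)-1\bigr)+1\qquad\text{for every nonempty }F\subseteq\cE .
\]
\end{theorem}

\begin{proof}
Independent sets are sparse by Lemma~\ref{lem:upper}. Suppose the columns in $I$ are
dependent. Applied to the configuration $(a_e)_{e\in I}$, Lemma~\ref{lem:terracini} gives
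$\dim X_I<|I|$. Proposition~\ref{prop:witness} then gives a nonempty $F\subseteq I$ with
$|F|>f_K(F)$, so $I$ is not sparse.

Now let $I$ be a maximal sparse subset of $E$, so that $\dim W_E(\Lambda)=|I|$. Call a
nonempty $F\subseteq I$ \emph{tight} if $|F|=f_K(F)$. Singletons are tight. If $F$ and
$F'$ are tight and intersect, then submodularity of $r$ and sparsity give
\[
f_K(F\cup F')\le f_K(F)+f_K(F')-f_K(F\cap F')\le|F|+|F'|-|F\cap F'| ,
\]
so $F\cup F'$ is tight. Hence the maximal tight sets $I_1,\dots,I_m$ partition $I$.

Let $e\in E\setminus I$. By maximality there is a nonempty $F\subseteq I$ with
\[
|F|+1>f_K(F\cup\{e\})\ge f_K(F)\ge|F| .
\]
So $F$ is tight and $a_e$ lies in the span of the vectors of $F$. Add $e$ to the part
$I_j$ containing $F$; this does not change the rank of that part. Doing so for every $e$
produces a partition of $E$ with total $\sum_jf_K(I_j)=|I|$. Thus $h_K(E)\le|I|$, and
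Lemmas~\ref{lem:upper} and~\ref{lem:terracini} finish the proof.
\end{proof}

\begin{remark}[computing the count and choosing the weights]
The function $h_K$ is the Dilworth truncation of $f_K$, so $h_K(\cE)$ can be computed in
deterministic polynomial time from the list $\cE$ \cite[Chapter~48]{Schrijver}. Weights
of moderate size suffice. After column $T$ is multiplied by $\prod_k\lambda^k(T)$, every
minor is a polynomial of degree at most $K|\cE|$. By the Schwartz--Zippel lemma,
independent uniform weights from $\{1,\dots,Q\}$ attain rank $h_K(\cE)$ with probability
at least $1-K|\cE|/Q$.
\end{remark}

\begin{remark}[why the factors must be equal]
Equality of the factors is used in \eqref{eq:power}, where one set $F$ serves all $K$ of
them. For linear spaces with rank functions $r_1,\dots,r_K$, the conjectured count was
$|F|\le\sum_k(r_k(F)-1)+1$, and it is not sufficient \cite{ADT}. To see the difficulty,
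let $E$ be the eight edges of two disjoint four-cycles, viewed as a bipartite graph. Take
the functions of the left endpoint, the functions of the right endpoint, and a generic
two-dimensional subspace of $\CC^E$. The count holds, since every set of edges meets at
least as many vertices. But the product of the first two spaces has dimension $6$, so the
product of all three has dimension at most $7$.
\end{remark}

\begin{remark}[interpolation]
Eisenbud and Koh \cite{EK} proved that a finite set in projective space imposes
independent conditions on forms of degree $K$ if each $j$-plane contains at most $Kj+1$
of its points. Over $\CC$, Theorem~\ref{thm:count} shows that their hypothesis is
equivalent to a stronger property: generic prescribed values at representatives of the
points are taken by a single product of $K$ linear forms.
\end{remark}

\section{What remains visible when identification fails}\label{sec:clusters}

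An analyst may want only one number, such as the worth of a particular coalition or a
player's ordinary Shapley value. This section decides which numbers she can have.

By Theorem~\ref{thm:count}, the sparse sets are the independent sets of a matroid on
$\cE$. A \emph{circuit} is a minimal set that is not sparse. A \emph{cluster} is a
connected component of the matroid: two distinct coalitions are in the same cluster when
some circuit contains both. These notions depend only on $K$ and on the linear
dependencies among the incidence vectors. The kernel of a matrix is spanned by vectors
supported on circuits. So the blind space of a generic design is the direct sum of its
blind spaces on the clusters.

\begin{lemma}\label{lem:cluster}
\textup{(a)} Every circuit $C$ has $|C|=f_K(C)+1$.
\textup{(b)} Every cluster $P$ has $h_K(P)=f_K(P)$.
\textup{(c)} A cluster contains every $T\in\cE$ whose incidence vector lies in the span
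of its incidence vectors.
\end{lemma}

\begin{proof}
(a) By minimality $|C|>f_K(C)$, and in particular $|C|\ge2$. For $T\in C$, sparsity of
$C\setminus\{T\}$ gives $|C|-1\le f_K(C\setminus\{T\})\le f_K(C)$.

(b) For a partition of $P$ attaining $h_K(P)$, with parts $Q$,
\[
h_K(P)=\sum_Qf_K(Q)\ge\sum_Qh_K(Q)\ge h_K(P).
\]
So the column spaces of the parts form a direct sum, and no circuit in $P$ meets two
parts. Hence there is only one part.

(c) Suppose such a $T$ is outside the cluster $P$. Then
$h_K(P\cup\{T\})\le f_K(P)=h_K(P)$, so $T$ lies on a circuit inside $P\cup\{T\}$. That
circuit meets $P$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:functionals}
Fix $u\in\R^\cE$ and consider the functional $\sum_Tu_Td_T$ on $V(\cE)$. If $u$ is
constant on each cluster, every generic design determines it. Otherwise, the designs that
determine it have measure zero.
\end{theorem}

\begin{proof}
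By efficiency, the dividends of a blind game sum to zero. For a generic design, the part
of a blind game on each cluster is itself blind, so each cluster total vanishes. This
proves the first claim.

Suppose that $u\in W_\cE(\Lambda)$ on a set of designs of positive measure, and let $C$
be a circuit. Append the row $u|_C$ to the submatrix of $M$ with columns in $C$. The
minors of order $|C|$ vanish on a set of positive measure, and hence identically. So
$u|_C\in W_C(\Lambda)$ for every complex generic $\Lambda$, since there
$\dim W_C(\Lambda)=|C|-1$. By Lemmas~\ref{lem:terracini} and~\ref{lem:flow},
$\exp(t\,u|_C)\in\Stab X_C$ for all $t$.

Apply Proposition~\ref{prop:witness} to $C$. The set $F$ it provides is not sparse, so
$F=C$. Its second inequality and Lemma~\ref{lem:cluster}(a) give $\dim\Stab X_C\le1$. The
scalars stabilize $X_C$, so they form the identity component of the stabilizer. Hence $u$
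is constant on $C$. This holds for every circuit, so $u$ is constant on every cluster.
\end{proof}

\section{The optimality theorem: two axioms account for all blindness}\label{sec:optimal}

We now compare weighted Shapley values with other values. Call $\cE$ \emph{hereditary} if
it contains every nonempty subset of each of its members. After discarding players who
appear in no member, we may and do assume that it contains all singletons. Unrestricted
games, games of bounded interaction order, and pairwise games on a network are all of
this kind.

A value is \emph{efficient} if its payments sum to $v([n])$. It has the
\emph{null-player property} if it pays zero to any player whose marginal contributions
all vanish. For a nonempty $U\subseteq[n]$ put
\[
\cE[U]=\{T\in\cE:T\subseteq U\},
\qquad
\sigma_K(U)=|\cE[U]|-1-K(|U|-1).
\]

\begin{lemma}\label{lem:groups}
If $\cE$ is hereditary, every cluster with at least two members has the form $\cE[U]$.
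The sets $U$ belonging to different such clusters are disjoint.
\end{lemma}

\begin{proof}
Let $P$ be such a cluster, let $U$ be the union of its members, and let $Z$ be the span of
their incidence vectors. Then $\dim Z\ge2$. Call $B\subseteq U$ a \emph{base} if the
projection $Z\to\R^B$ is an isomorphism.

For a base $B$, the map $T\mapsto T\cap B$ sends $P$ injectively into $\cE[B]$ and
preserves the rank of every subfamily. It therefore maps circuits to circuits, and its
image lies in one cluster $Q_B$. The image spans $\R^B$. By Lemma~\ref{lem:cluster}(c),
$Q_B$ contains $\{i\}$ for every $i\in B$.

Fix a base $B$ and let $j\in U\setminus B$. Coordinate $j$ is not identically zero on
$Z$, so it can be exchanged for a coordinate of $B$ to give a base $B'$. Since $|B|\ge2$,
the two bases share a player, and so $Q_{B'}=Q_B$. Thus $Q_B$ contains every singleton
of $U$. Lemma~\ref{lem:cluster}(c) now gives $P\subseteq\cE[U]\subseteq Q_B$. Both ends
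are clusters, so equality holds. Finally, two such clusters whose player sets meet have a
singleton in common and coincide.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\cE$ be hereditary, and put
\[
b_K(\cE)=\max_{\mathcal U}\sum_{U\in\mathcal U}\sigma_K(U),
\]
where $\mathcal U$ ranges over partitions of the players.
\begin{enumerate}
\item[\textup{(a)}] Any $K$ linear, efficient values with the null-player property have a
common kernel of dimension at least $b_K(\cE)$ in $V(\cE)$.
\item[\textup{(b)}] For $K$ weighted Shapley values with generic weights the dimension is
exactly $b_K(\cE)$. There is a maximizing partition $\mathcal U$, independent of the
generic design, such that every blind game is a sum of blind games in the spaces
$V(\cE[U])$, $U\in\mathcal U$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) In a game of $V(\cE[U])$, the players outside $U$ are null. The $K$ payment vectors
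are therefore supported on $U$ and have a common sum. They range in a linear space of
dimension $K(|U|-1)+1$, so the kernel in $V(\cE[U])$ has dimension at least
$\sigma_K(U)$. For disjoint sets $U$ these spaces form a direct sum.

(b) Let $\mathcal U$ consist of the sets of Lemma~\ref{lem:groups} and the remaining
players as singletons. Clusters with one member carry no blind game. By
Lemma~\ref{lem:cluster}(b), the cluster $\cE[U]$ carries a blind space of dimension
$|\cE[U]|-f_K(\cE[U])=\sigma_K(U)$. Singletons have $\sigma_K=0$. So the blind space has
dimension $\sum_{U\in\mathcal U}\sigma_K(U)\le b_K(\cE)$, and (a) gives equality.
\end{proof}

\begin{corollary}[the identification threshold]\label{cor:threshold}
Let $\cE$ be hereditary, and put
\[
K^*(\cE)=\max_{|U|\ge2}\left\lceil\frac{|\cE[U]|-1}{|U|-1}\right\rceil .
\]
If $K\ge K^*(\cE)$, then $K$ weighted Shapley values with generic weights identify every
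game in $V(\cE)$. If $K<K^*(\cE)$, then for any $K$ continuous, efficient values with the
null-player property, linear or not, two distinct monotone convex games in $V(\cE)$
receive identical payments.
\end{corollary}

\begin{proof}
If $K\ge K^*(\cE)$, then every $\sigma_K(U)\le0$, so $b_K(\cE)=0$. Otherwise take $U$
with $\sigma_K(U)>0$. The games in $V(\cE[U])$ with a positive dividend on every member
of $\cE[U]$ are monotone and convex, and form an open set of dimension $|\cE[U]|$. Their
payments lie in a linear space of smaller dimension. By invariance of domain, a
continuous map between the two cannot be injective.
\end{proof}

\begin{example}[networks]
Let $\cE$ consist of the vertices and edges of a simple graph. For a forest,
$|\cE[U]|\le2|U|-1$, so two values suffice. For a planar graph, $|\cE[U]|\le4|U|-6$ when
$|U|\ge3$, so four values suffice however large the network is. A triangulation with at
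least five vertices needs all four.

Without heredity, ranks cannot be replaced by numbers of players. Let $\cE$ consist only
of the twelve edges of the complete bipartite graph on $3+4$ vertices. Every nonempty set
$U$ of players contains at most $2(|U|-1)+1$ edges. But $r(\cE)=6$, so two values see at
most eleven dimensions.
\end{example}

\begin{corollary}[all or nothing]\label{cor:additive}
Let $1\le\ell\le n$, let $\cE$ consist of all nonempty coalitions of size at most $\ell$,
and put $N=\sum_{j=1}^\ell\binom nj$. The joint information of $K$ weighted Shapley
values with generic weights has dimension
\[
\min\{N,\ K(n-1)+1\}.
\]
Thus exactly $\lceil(N-1)/(n-1)\rceil$ values are needed to identify the game. With
fewer, each fixed linear functional on $V(\cE)$ other than a multiple of $v([n])$ is
undetermined for almost every design.
\end{corollary}

\begin{proof}
Here $\sigma_K(U)=\sigma(|U|)$, where
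$\sigma(c)=\sum_{j=1}^\ell\binom cj-1-K(c-1)$. This sequence is convex and $\sigma(1)=0$,
so $\sigma(c)\le\frac{c-1}{n-1}\sigma(n)$ for $1\le c\le n$. A partition into $m$ groups
therefore has total at most $\frac{n-m}{n-1}\sigma(n)$. Hence
$b_K(\cE)=\max\{0,\sigma(n)\}$, which gives the dimension.

If $\sigma(n)>0$, the only maximizing partition has one group. By the proof of
Theorem~\ref{thm:optimal}(b), $\cE$ is then a single cluster, and
Theorem~\ref{thm:functionals} applies.
\end{proof}

For unrestricted games, each further value thus adds the full $n-1$ dimensions until the
space is exhausted. The table compares the threshold with the bound from chains.

\begin{center}
\begin{tabular}{lccccccc}
\toprule
$n$ & 3 & 4 & 5 & 6 & 7 & 8 & 10\\
\midrule
$\lceil(2^n-2)/(n-1)\rceil$ & 3 & 5 & 8 & 13 & 21 & 37 & 114\\
$\binom n{\lfloor n/2\rfloor}$ & 3 & 6 & 10 & 20 & 35 & 70 & 252\\
\bottomrule
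\end{tabular}
\end{center}

\section{Manipulation thresholds}\label{sec:manip}

Following \cite[\S8]{Fried}, an \emph{internal restructuring} of a coalition is a change
in the dividends of its subsets. This section finds how many players, and how many
dividends, an undetected change must involve. The second answer also settles
identification when the interaction structure is small but unknown.

\begin{theorem}\label{thm:manip}
Fix a design of $K$ weight vectors that is generic for the family of all coalitions. Let
$c_K$ be the least integer $c\ge2$ with $2^c-2>K(c-1)$.
\begin{enumerate}
\item[\textup{(a)}] The blind internal restructurings of a coalition of size $c\ge2$ form
a space of dimension $\max\{0,\,2^c-2-K(c-1)\}$. It is nonzero exactly when $c\ge c_K$.
\item[\textup{(b)}] If $n\ge c_K$, the least number of nonzero dividends in a nonzero
blind game is $K(c_K-1)+2$.
\item[\textup{(c)}] If $n\ge c_K$, the payments distinguish all games with at most $s$
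nonzero dividends from one another if and only if $2s\le K(c_K-1)+1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Corollary~\ref{cor:additive} to the players of the coalition, with $\ell=c$.
The dimension is zero for $c<c_K$. A coalition of size at least $c_K$ contains one of
size $c_K$, which has a nonzero blind restructuring.

(b) The least support is the least size of a circuit. A circuit whose incidence vectors
have rank $\rho$ has $K(\rho-1)+2$ members. Their span projects injectively onto some
$\rho$ coordinates, and so contains at most $2^\rho-1$ nonzero incidence vectors. Hence
$2^\rho-2>K(\rho-1)$, which forces $\rho\ge c_K$. Conversely, a set of $c_K$ players has
at least $K(c_K-1)+2$ nonempty subsets. Any family of that many has rank at most $c_K$
and is not sparse.

(c) The differences of two games with at most $s$ nonzero dividends are exactly the games
with at most $2s$. Apply (b).
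\end{proof}

\begin{remark}
Since $c_K=(1+o(1))\log_2K$, games with at most $s$ nonzero dividends are distinguished
from one another by $(2+o(1))\,s/\log_2s$ generic values, whatever the number of players.
Four players can hide a restructuring from all semivalues
\cite[Theorem~8.2]{Fried}. They cannot hide one from five generic weighted Shapley
values.
\end{remark}

\section{The ladder under partial symmetry}\label{sec:types}

Fried asks how information grows when anonymity is relaxed only in part
\cite[\S11]{Fried}. Divide the players into \emph{types} $B_1,\dots,B_m$ of sizes
$n_1,\dots,n_m$, and require weights to be constant on each type. Such designs are
usually not generic. They can still be handled, because Theorem~\ref{thm:count} applies
to vectors other than incidence vectors.

The \emph{profile} of a coalition $T$ is $p(T)=(|T\cap B_j|)_{j\le m}$. Let
$\Pi\subseteq\R^m$ be the set of profiles of members of $\cE$, regarded as a
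configuration. Let $N_j$ be the number of distinct rays spanned by the profiles
$p\in\Pi$ with $0<p_j<n_j$.

\begin{theorem}\label{thm:types}
Let $\cE$ be invariant under permutations within types. For almost every choice of $K$
positive weight vectors constant on types, the joint information on $V(\cE)$ has
dimension
\[
h_K(\Pi)+\sum_{j=1}^m(n_j-1)\min\{K,N_j\}.
\]
\end{theorem}

\begin{proof}
Let $\mu^k\in\R^m_{>0}$ list the weights of the types, so that
$\lambda^k(T)=\ip{p(T)}{\mu^k}$. The joint information consists of the vectors
\begin{equation}\label{eq:types}
T\longmapsto\sum_{k=1}^K\frac{x^k(T)}{\ip{p(T)}{\mu^k}},
\qquad x^1,\dots,x^K\in\R^n .
\end{equation}
Write $\R^n=Z_0\oplus Z_1\oplus\dots\oplus Z_m$. Here $Z_0$ consists of the vectors
constant on types, and $Z_j$ of the vectors supported on $B_j$ with sum zero. Let $W_j$
be the space of vectors \eqref{eq:types} with all $x^k\in Z_j$.

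These spaces are mutually orthogonal in $\R^\cE$. Indeed, let $T$ be uniform among the
coalitions of one profile. A member of $W_0$ is then constant. For $j\ge1$, a member of
$W_j$ is a function of $T\cap B_j$ with mean zero, and the sets $T\cap B_j$ are
independent.

Theorem~\ref{thm:count}, applied to $\Pi$, gives $\dim W_0=h_K(\Pi)$. Now let $j\ge1$ and
$x^k\in Z_j$. The vector \eqref{eq:types} vanishes on every profile with
$p_j\in\{0,n_j\}$. If $0<p_j<n_j$, a vector of $Z_j$ with sum zero on every $p_j$-subset
of $B_j$ is zero, as one sees by exchanging two players. So \eqref{eq:types} vanishes on
such a profile exactly when $\sum_kx^k/\ip{p}{\mu^k}=0$. It follows that $\dim W_j$ is
$n_j-1$ times the rank of the matrix $(1/\ip{p}{\mu^k})_{k,p}$, where $p$ runs over these
profiles.

Profiles on one ray give proportional columns. For profiles on distinct rays, the
functions $1/\ip{p}{\mu}$ have distinct polar hyperplanes and are linearly independent.
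Their values at $K$ points therefore have rank $\min\{K,N_j\}$ for some choice of points,
and hence for almost every positive choice.
\end{proof}

For unrestricted games, one type gives dimension $n$, the information of the Shapley
value. With $n$ types we recover Corollary~\ref{cor:additive}.

\begin{remark}[coalition structures without weights]
The Owen values \cite{Owen} of all coalition structures together have joint information
of dimension exactly $2^{n-1}$ on unrestricted games. Put
$g(S)=v(S)-v([n]\setminus S)$. Each Owen value averages marginal vectors over a set of
orders closed under reversal. If $S$ precedes $i$ in an order, then this order and its
reverse pay $i$ on average $(g(S\cup\{i\})-g(S))/2$. So the payments depend only on $g$,
which is the familiar self-duality of the value. Conversely, efficiency gives $v([n])$,
and the structure $\{S,[n]\setminus S\}$ pays $S$ a total of $(v([n])+g(S))/2$. There is
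one independent functional $g(S)$ for each complementary pair.
\end{remark}

\section{Concluding remarks}

Finitely many weighted Shapley values with known generic weights are governed by one
count. It decides identification and gives the dimension of what is lost
(Theorem~\ref{thm:count}), and it lists the fixed linear quantities that survive
(Theorem~\ref{thm:functionals}).

\emph{Axiomatically}, Fried showed that the blindness of the semivalues disappears when
anonymity is dropped and infinitely many values are allowed. For a finite number of
linear values on a hereditary structure, some blindness may be forced by efficiency and
the null-player property. Generic weighted Shapley values have exactly that amount
(Theorem~\ref{thm:optimal}).

\emph{Economically}, formula \eqref{eq:value} has a second reading. If the $d_T$ are
probabilities, it gives the market share of product $i$ when a consumer considers the set
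$T$ with probability $d_T$ and chooses within it by the logit rule. This is a model of
random choice sets in the sense of Manski \cite{Manski}. Blind directions have total
zero, so they can be added in small amounts to any distribution with full support on
$\cE$. Theorem~\ref{thm:count} therefore gives the exact number of markets, with known
generic product utilities and a common distribution of choice sets on $\cE$, needed to
identify every such distribution from shares.

\emph{Practically}, the results concern exact data. We prove no bound on the condition
number of $M(\Lambda)$, and \cite[Remark~7.2]{Fried} reports that it can be very large.

Three questions remain. How many values are needed for recovery that is stable under
noise? What is identified when the weights are known only in part? And does
Theorem~\ref{thm:count} have a combinatorial proof that also produces small explicit
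weights?

\end{document}
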